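# Counting Pivots Suffices: Solving the Normal Equations of the Wasserstein Barycenter Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An interior-point method for the Wasserstein barycenter spends most of its time on the normal equations. The main theorem of Ge, Wang, Xiong and Ye bounds the cost of two solvers for these equations, SLRM and DLRM. We give a short proof based on one sum of squares and a count of neighbors in Gaussian elimination. It also yields a better bound. If the barycenter has $m$ support points and the inputs have $M$ in total, then $O(mM\min\{m,M\})$ flops and $O(mM)$ memory suffice. This implies both SLRM bounds and the DLRM memory bound for all sizes. The published DLRM count omits one dense solve and is false for the algorithm as printed. We prove the DLRM time bound with that solve excluded, and with it included if the number of measures is bounded or $m$ is at most a constant times the average support size. We show that attaining it for all sizes would solve generic $n\times n$ linear systems in $O(n^2)$ operations.

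## 1 Introduction

The Wasserstein barycenter averages probability measures with respect to transportation cost. For $N$ discrete measures with $m_1,\dots,m_N$ support points and a barycenter on $m$ given points, it solves a linear program with $mM+m$ variables, where $M=\sum_t m_t$. Each iteration of an interior-point method (IPM) then requires a solution of the normal equations. Ge et al. [7] propose a single and a double low-rank regularization method (SLRM and DLRM) for this task. Their Theorem 4.3 states the following costs.

| | Flops | Memory (doubles) |
|---|---|---|
| a) SLRM | $O(m^2M+Nm^3)$ | $O(mM+Nm^2)$ |
| b) DLRM | $O(m\sum_t m_t^2+\sum_t m_t^3)$ | $O(mM+\sum_t m_t^2)$ |

Earlier work on such systems takes two routes. The first manipulates block formulas. The proof in [7] establishes full rank by explicit row and column transformations and computes the blocks of the normal matrix. It then proves two Schur complements definite by diagonal dominance, and applies the Woodbury identity to a Kronecker factorization. G. Zhang et al. [13] use the same block reduction and the Woodbury identity to get a closed form for unit weights. Birge and Qi [1] give an earlier factorization of this kind for stochastic programs. Hou et al. [9] treat a related barycenter system within a smoothing Newton method.

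The second route, which we follow, keeps the dense columns as extra unknowns. Czyzyk et al. [4] study it for two-stage stochastic programs. Vanderbei [12] shows that a quasidefinite system can be factored in any order, and Gill et al. [8] relate this to unsymmetric positive definite matrices. Measuring the cost of elimination on a graph is classical [11]. The choice between the two Schur complements of a transport problem appears in [7] and in Zanetti and Gondzio [6]. None of these tools is ours.

In this paper, we add $m-1$ unknowns to the barycenter system so that its quadratic form is a visible sum of squares. Every pivot order is then valid, and the bounds follow by counting neighbors. This has three benefits.

**A short proof.** We need no separate rank lemma, no diagonal dominance and no Woodbury identity. After two elementary lemmas, each row of the table above is a count of a few lines, with row b) corrected as described next. Appendices A–C contain the whole proof.

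**A corrected statement.** Row b) leaves out a dense solve of order $m-1$, and it fails for DLRM as printed. We therefore do not prove its time bound for all sizes. We show that any exact solver attaining it would settle an open problem on general linear systems.

**Lower complexity.** A better pivot order removes the terms $Nm^3$ and $Nm^2$. With every step counted, memory is linear in the number of variables.

Section 2 fixes notation, and section 3 builds the enlarged system. Section 4 gives the pivot orders and the main theorem. Section 5 concerns the omitted solve.

## 2 Background and Preliminaries

**The normal equations.** Assume $m\ge2$ and $m_t\ge1$; for $m=1$ the system below is diagonal. Let $a^t$ be the probability vector of the $t$-th measure. The barycenter problem minimizes a linear cost over nonnegative plans $\pi^t\in\mathbb R^{m\times m_t}$ and weights $w\in\mathbb R^m$, subject to

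$$
\sum_{i=1}^m\pi^t_{ij}=a^t_j\quad(1\le j\le m_t),\qquad
\sum_{j=1}^{m_t}\pi^t_{ij}-w_i=0\quad(2\le i\le m),\qquad
\sum_{i=1}^m w_i=1, \tag{1}
$$

for $t=1,\dots,N$. As in [7], the middle constraint is dropped for $i=1$, since $\pi^t$ and $w$ both have total mass one. Let $\bar A$ be the matrix of (1). Given $f$ and a diagonal matrix $D$ with positive diagonal, we must solve

$$
\bar AD\bar A^\top z=f. \tag{2}
$$

Write $d^t_{ij}$ and $\delta_i$ for the entries of $D$ belonging to $\pi^t_{ij}$ and $w_i$. Write $u^t_j$, $v^t_i$ and $\zeta$ for the entries of $z$ belonging to the three groups in (1), and set $v^t_1:=0$. The entries of $\bar A^\top z$ are then

$$
u^t_j+v^t_i\quad\text{at }\pi^t_{ij},\qquad\qquad \zeta-\sum_t v^t_i\quad\text{at }w_i. \tag{3}
$$

As in [7], we count arithmetic operations and stored numbers. We make no claim about rounding errors.

**The cost of elimination.** The *graph* of a square matrix $K$ has the unknowns as vertices. Two vertices $p\ne q$ are adjacent if $K_{pq}\neq0$ or $K_{qp}\ne0$. To *eliminate* $p$, make its current neighbors pairwise adjacent and delete it. For a given order, the *width* $\Delta_p$ is one plus the number of neighbors of $p$ when it is eliminated. The next lemma is standard [8, 11, 12], and appendix A proves it for completeness.

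**Lemma 2.1.** *Suppose $x^\top Kx>0$ for all $x\ne0$, where $K$ need not be symmetric. Then Gaussian elimination with diagonal pivots, in any order, solves $Kx=g$ with $O(\sum_p\Delta_p^2)$ flops and $O(\sum_p\Delta_p)$ doubles.*

## 3 General Framework

**The enlarged system.** Only the columns of $w_2,\dots,w_m$ link different measures. Let $E$ consist of these columns of $\bar A$, and let $W=\operatorname{diag}(\delta_2,\dots,\delta_m)$. By (3), we have $\bar AD\bar A^\top=L+EWE^\top$, where $L$ is the symmetric matrix with

$$
z^\top Lz=\delta_1\zeta^2+\sum_{t=1}^N\sum_{i=1}^m\sum_{j=1}^{m_t}d^t_{ij}\,(u^t_j+v^t_i)^2. \tag{4}
$$

Introduce the unknowns $\xi=(\xi_2,\dots,\xi_m)^\top=WE^\top z$. Then (2) is equivalent to

$$
K\begin{bmatrix}z\\ \xi\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},
\qquad
K:=\begin{bmatrix}L&E\\-E^\top&W^{-1}\end{bmatrix}. \tag{5}
$$

**Lemma 3.1.** *Both $L$ and $K$ satisfy the hypothesis of lemma 2.1 and can be assembled in $O(mM)$ flops. The edges of the graph of $K$ are*

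$$
u^t_j\sim v^t_i,\qquad v^t_i\sim\xi_i,\qquad \xi_i\sim\zeta
\qquad(1\le t\le N,\ \ 2\le i\le m,\ \ 1\le j\le m_t).
$$

*The graph of $L$ has only the edges of the first kind.*

In particular, (2) has a unique solution, so $\bar A$ has full row rank.

**The coupling matrix.** Solving the first block row of (5) for $z$ gives

$$
H\xi=E^\top L^{-1}f,\qquad z=L^{-1}(f-E\xi),\qquad\text{where } H:=W^{-1}+E^\top L^{-1}E. \tag{6}
$$

We call $H$ the *coupling matrix*. It is positive definite of order $m-1$.

## 4 Efficient Orders for Solving the Normal Equations

**The two orders behind SLRM and DLRM.** Each measure contributes a complete bipartite graph with sides $u^t$ and $v^t$, of sizes $m_t$ and $m-1$. SLRM corresponds to eliminating $u^t$ first, and DLRM to eliminating $v^t$ first. Both then solve a system with $H$. Appendix D makes this correspondence explicit and checks the SLRM bounds for the algorithm as written in [7].

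**Larger side first.** It is cheaper to choose the side separately for each measure, and then to make a similar choice for $\xi$.

> **Algorithm 1: Solver for $\bar AD\bar A^\top z=f$**
>
> **Input:** $D$ and $f$, from which (5) is assembled.
>
> 1. For each $t$, eliminate $u^t$ if $m_t\ge m$, and $v^t$ otherwise. Call the remaining side $T_t$.
> 2. If $M\ge m$, eliminate $T_1,\dots,T_N$. Otherwise eliminate $\xi$.
> 3. Eliminate the remaining unknowns and back-substitute.
>
> **Output:** $z$.

**Complexity analysis.** Counting widths in these three orders gives the main result.

**Theorem 4.1.** *For all sizes, all positive diagonal $D$ and all $f$, the normal equations (2) can be solved as follows.*

**a)** *Eliminating $u$ first takes $O(m^2M+Nm^3)$ flops and $O(mM+Nm^2)$ doubles.*

**b)** *Eliminating $v$ first in $L$ evaluates (6) with $O(m\sum_tm_t^2+\sum_tm_t^3)$ flops and $O(mM+\sum_tm_t^2)$ doubles, apart from forming and solving the system with $H$.*

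**c)** *Algorithm 1 takes $O(mM\min\{m,M\})$ flops and $O(mM)$ doubles, with every step counted.*

The matrix $\bar A$ and the IPM iterates occupy $O(mM)$ doubles, so including them, as [7] does, changes no memory bound.

Part c) implies both bounds of a) and the memory bound of b), with nothing excluded. For the time bound of b), let $\bar m=M/N$. Cauchy–Schwarz gives $\sum_tm_t^2\ge M^2/N=M\bar m$, and hence

$$
mM\min\{m,M\}\ \le\ \min\{m/\bar m,\ N\}\cdot m\sum_tm_t^2. \tag{7}
$$

So Algorithm 1 meets all four published bounds at once whenever $N=O(1)$ or $m=O(\bar m)$. This covers the setting that motivates DLRM in [7], where $m$ is 5 to 20 times each $m_t$.

## 5 The Solve Omitted from the DLRM Bound

The DLRM count in [7] charges for one $m_t\times m_t$ Schur complement per measure and treats the rest as matrix-vector products. But DLRM retains step 5 of Algorithm 2 of [7], which is a solve with $H$. The next result explains why theorem 4.1 b) excludes it.

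By an *exact solver* we mean, for each choice of sizes, a finite computation tree that returns the solution of (2) for all positive diagonal $D$ and all $f$. It may use real constants, $+,-,\times,\div$ and comparisons.

**Proposition 5.1.**

**a)** *For $N=1$ and $m_1=2$, there is a $D$ with $H=2(I+\mathbf 1\mathbf 1^\top)$. DLRM as printed, which forms $H$, then uses $\Omega(m^2)$ flops and doubles. Both published bounds are $O(m)$ for these sizes.*

**b)** *Suppose some exact solver uses $O(m\sum_tm_t^2+\sum_tm_t^3)$ flops for all sizes. Let $G$ be an $n\times n$ matrix and $h$ a vector, both of indeterminates. Then a straight-line program over $\mathbb C$ computes $G^{-1}h$ in $O(n^2)$ arithmetic operations.*

The matrix in a) has an obvious shortcut, and part b) shows what a shortcut for all inputs would entail. The fastest known exact methods for dense systems take $n^{\omega+o(1)}$ operations, where $\omega$ is the matrix multiplication exponent, and the optimal complexity is open [3, 5]. Part b) is a reduction rather than an unconditional lower bound, and it does not concern approximate solvers. Kyng and Zhang [10] prove a result in the same spirit for IPM systems of multicommodity flow.

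## A Proof of lemma 2.1

Every principal submatrix of $K$ inherits the hypothesis and is therefore nonsingular. In any order, the pivots are ratios of principal minors, so none is zero.

Pivoting on $p$ subtracts $K_{qp}K_{pr}/K_{pp}$ from $K_{qr}$ and $K_{qp}g_p/K_{pp}$ from $g_q$. Only current neighbors $q,r$ of $p$ are affected. The step thus costs $O(\Delta_p^2)$ flops and creates off-diagonal nonzeros only on the added edges.

Every position ever used is diagonal or joins some pivot to a neighbor it has when eliminated. There are at most $2\sum_p\Delta_p$ such positions, and back substitution reads each at most once. ∎

## B Proof of lemma 3.1

Suppose the sum of squares (4) vanishes. Its first term gives $\zeta=0$, the terms with $i=1$ give $u=0$, and the others then give $v=0$. So $L$ is positive definite. In the quadratic form of $K$ the cross terms cancel, leaving $z^\top Lz+\xi^\top W^{-1}\xi$, which is positive unless $(z,\xi)=0$.

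Each of the $mM+1$ squares in (4) contributes to at most four entries of $L$, and the only mixed products are $u^t_jv^t_i$. The remaining edges are read from $(E^\top z)_i=\zeta-\sum_tv^t_i$. This also shows that $E$ has $(N+1)(m-1)\le 2mM$ nonzeros. ∎

## C Proof of theorem 4.1

By lemmas 2.1 and 3.1, it suffices to bound widths. Eliminating a vertex changes only the neighborhoods of its neighbors. So pairwise nonadjacent vertices keep their neighborhoods while they are eliminated one after another. Also, until some $\xi_i$ is eliminated, a vertex of $u^t\cup v^t$ has neighbors only in $u^t\cup v^t\cup\xi$.

**a)** In $K$, eliminate all of $u$, then all of $v$, then $\zeta$ and $\xi$. The $M$ pivots in $u$ have width $m$. A pivot in $v^t$ then has neighbors only in $v^t\cup\xi$, and the last group has $m$ vertices. So each of the $M+N(m-1)+m$ pivots has width at most $2m$. This gives $O(m^2(M+Nm))$ flops and $O(m(M+Nm))$ doubles.

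**b)** Apart from the system with $H$, (6) needs two solves with $L$ and $O(mM)$ further flops. In $L$, the vertex $\zeta$ is isolated. Eliminate $v^t$ and then $u^t$. Each of these $m-1+m_t$ pivots has neighbors only in $u^t$, so its width is at most $m_t+1$. This gives $O(\sum_t(m+m_t)m_t^2)$ flops and $O(\sum_t(m+m_t)m_t)$ doubles.

**c)** Let $k=\min\{m,M\}$. The pivots of Algorithm 1 are as follows.

| Step and case | Pivots | Number, at most | Neighbors lie in | Width, at most |
|---|---|---|---|---|
| 1, $m_t\ge m$ | $u^t$ | $m_t$ | $v^t$ | $m$ |
| 1, $m_t<m$ | $v^t$ | $m$ | $u^t$ and one $\xi_i$ | $m_t+2$ |
| 2, $M\ge m$ | $T_t$ | $\min\{m,m_t\}$ | $T_t\cup\xi$ | $2m$ |
| 2, $M<m$ | $\xi$ | $m$ | $u\cup\{\zeta\}$ | $M+2$ |
| 3 | the rest | $k+1$ | the rest | $k+1$ |

The first three rows follow from the opening observations. In the fourth row every $m_t<m$, so step 1 has removed all of $v$. Each of those pivots had only one neighbor in $\xi$, so the $\xi_i$ are still pairwise nonadjacent. In the last row, what remains is $\xi\cup\{\zeta\}$ if $M\ge m$, and $u\cup\{\zeta\}$ otherwise.

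Number times width is at most $3mm_t$ in each of the first three rows, and at most $4mM$ in each of the last two. Hence $\sum_p\Delta_p=O(mM)$. The case condition in each row makes its width at most $3k$. Therefore

$$
\sum_p\Delta_p^2\le3k\sum_p\Delta_p=O(kmM).\qquad ∎
$$

## D Analysis of SLRM and DLRM as printed

This appendix matches our notation with that of [7]. Theorem 4.1 does not depend on it.

Let $L_t$ be the block of $L$ on $(u^t,v^t)$, and let $A_{tt}$ be its Schur complement on $v^t$. By lemma 3.1, $A_{tt}$ is positive definite. Its inverse is the $v^t$-block of $L_t^{-1}$. Put

$$
A_1=\operatorname{diag}(A_{11},\dots,A_{NN}),\qquad J=\mathbf 1_N\otimes I_{m-1},\qquad
Y=W-\frac{W\mathbf 1\mathbf 1^\top W}{\delta_1+\dots+\delta_m}.
$$

Multiplying out shows that $Y^{-1}=W^{-1}+\mathbf 1\mathbf 1^\top/\delta_1$. Since $E^\top z=\zeta\mathbf 1-J^\top v$, we get

$$
H=W^{-1}+\frac{\mathbf 1\mathbf 1^\top}{\delta_1}+\sum_tA_{tt}^{-1}=Y^{-1}+\sum_tA_{tt}^{-1}. \tag{8}
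$$

This is the matrix in step 5 of Algorithm 2 of [7].

Algorithm 1 of [7] eliminates $u$ and $\zeta$ from (2), leaving a system $(A_1+JYJ^\top)v=g$. With $s=YJ^\top v$, this system becomes

$$
Hs=J^\top A_1^{-1}g,\qquad v=A_1^{-1}(g-Js),
$$

and these are the formulas that their Algorithm 2 evaluates.

SLRM forms the $A_{tt}$ in $O(m^2M)$ flops. It inverts or factors the $N+2$ matrices $A_{tt}$, $Y$ and $H$ in $O(Nm^3)$ flops. Its other steps are matrix-vector products on $O(mM+Nm^2)$ stored entries. So the bounds of a) hold for SLRM as written.

DLRM differs only in applying $A_{tt}^{-1}$ through the Schur complement on $u^t$, which is the elimination counted in b). It leaves the solve with $H$ unchanged.

## E Proof of proposition 5.1

We first compute $H$ when every $m_t=2$ and every $\delta_i=1$. Choose vectors $b_t\in(-1,1)^{m-1}$, indexed by $i=2,\dots,m$. Put $\rho_t=1+\|b_t\|^2$ and

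$$
d^t_{11}=d^t_{12}=\frac{\rho_t}2,\qquad d^t_{i1}=\frac{1+b_{ti}}2,\qquad d^t_{i2}=\frac{1-b_{ti}}2\qquad(i\ge2).
$$

These weights are positive. Substituting $u^t=(\alpha+\beta,\ \alpha-\beta)$ in (4) turns the quadratic form of $L_t$ into

$$
\rho_t\alpha^2+m\beta^2+\|r\|^2,\qquad r:=v^t+\alpha\mathbf 1+\beta b_t.
$$

Thus $L_t^{-1}=R\operatorname{diag}(\rho_t,m,I)^{-1}R^\top$, where $R$ maps $(\alpha,\beta,r)$ to $(u^t,v^t)$. Since $v^t=r-\alpha\mathbf 1-\beta b_t$, the $v^t$-block of $L_t^{-1}$ is $I+\mathbf 1\mathbf 1^\top/\rho_t+b_tb_t^\top/m$. By (8),

$$
H=(N+1)I+\kappa\,\mathbf 1\mathbf 1^\top+\frac1m\sum_tb_tb_t^\top,\qquad\kappa:=1+\sum_t\rho_t^{-1}. \tag{9}
$$

**a)** Take $N=1$ and $b_1=0$. Then $H=2(I+\mathbf 1\mathbf 1^\top)$, which has $(m-1)^2$ nonzero entries.

**b)** Take $m=N+1$, so that the assumed solver uses $O(N^2)$ flops. We proceed in three steps.

*Step 1: systems with $H$.* Given $g\in\mathbb R^{N}$, let $z_0$ have $v^1=-g$ and all other entries zero, so that $E^\top z_0=g$. Solve (2) with $f=Lz_0$. By (6), $WE^\top z=H^{-1}g$. The total cost is $O(N^2)$.

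*Step 2: systems with $I+S$.* Let $S$ be a real skew-symmetric $N\times N$ matrix with entries in $(-1/m,1/m)$. Let $b_t^\top$ be $m$ times its $t$-th row. The weights above take $O(N^2)$ flops to compute, and (9) gives

$$
H_0:=H-\kappa\mathbf 1\mathbf 1^\top=m(I+S^\top S)=m(I+S)(I-S).
$$

Compute $p=H^{-1}g$ and $q=H^{-1}\mathbf 1$ by step 1. The Sherman–Morrison formula gives

$$
(I+S)^{-1}g=m(I-S)H_0^{-1}g=m(I-S)\Big(p+\frac{\kappa\,\mathbf 1^\top p}{1-\kappa\,\mathbf 1^\top q}\,q\Big).
$$

The denominator equals $\det H_0/\det H>0$. So $(I+S)^{-1}g$ costs $O(N^2)$ flops.

*Step 3: generic systems.* Let $N=2n$. Let $P$ be skew-symmetric and $Q$ symmetric, both real $n\times n$ with entries in $(-1/m,1/m)$, and let $h\in\mathbb R^n$. The matrix

$$
S=\begin{bmatrix}P&-Q\\Q&P\end{bmatrix}
$$

is skew-symmetric. If $(I+S)(x_1;x_2)=(h;0)$, then $(I+P+\mathrm iQ)(x_1+\mathrm ix_2)=h$. Step 2 therefore gives a finite computation tree that finds $(I+P+\mathrm iQ)^{-1}h$ in $O(n^2)$ flops. It is valid on a nonempty open set of values of the $n^2+n$ free real entries of $(P,Q,h)$.

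We finish with the standard generic-path argument (see [2]). Some path of the tree is followed by a set of inputs of positive measure. Dropping the comparisons on that path leaves a straight-line program whose divisors are nonzero rational functions. Its output agrees with $(I+P+\mathrm iQ)^{-1}h$ on a set of positive measure, so the two are equal as rational functions. Now substitute

$$
P=\frac{G-G^\top}2,\qquad Q=\frac{G+G^\top-2I}{2\mathrm i}.
$$

This is an invertible affine change of variables over $\mathbb C$, so every divisor remains a nonzero rational function. It costs $O(n^2)$ operations and gives $I+P+\mathrm iQ=G$. The resulting program computes $G^{-1}h$ in $O(n^2)$ operations. ∎
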